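# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: HALF-SYSTEMS AND THE MODIFIED ABADIE CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a feasible point of a program with vanishing constraints and continuously differentiable data, we form *half-systems* by keeping only one inequality from each biactive pair. If every half-system has a local error bound, we prove that the modified Abadie constraint qualification of Achtziger and Kanzow holds. At a local minimum, their optimality condition then holds with complementary multipliers. The assumption can be satisfied when the Guignard condition tailored to vanishing constraints fails and every branch violates the ordinary Guignard condition. We also show that, if the modified linearized cone is nontrivial, MFCQ for all half-systems is necessary and sufficient for the modified Abadie condition to survive all perturbations that keep the constraint values at the point and change the gradients only slightly.

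**Key Words.** Vanishing constraints, Abadie constraint qualification, error bounds, optimality conditions, stability, Brouwer's fixed point theorem.

## 1 Introduction

Our subject is the program

$$
\begin{aligned}
\min\ & f(x)\\
\text{s.t. }\ & g_i(x)\le 0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,p),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\ \ (i=1,\dots,l),
\end{aligned}\tag{1}
$$

with $C^1$ functions on $\mathbb R^n$. Achtziger and Kanzow [1] introduced it as a model for topology optimization and named it a *mathematical program with vanishing constraints* (MPVC). At a feasible point $x^*$, the difficulties come from the set $I_{00}$ of *biactive* indices, those with $H_i(x^*)=G_i(x^*)=0$.

The main results of [1] concern the *modified Abadie constraint qualification* (modified ACQ). One replaces each biactive pair by the two inequalities $H_i\ge0$ and $G_i\le0$, and requires every linearized direction of the new system to be tangent to the feasible set. At a local minimum, this yields the *modified KKT conditions*, whose multipliers satisfy $\eta_i^H,\eta_i^G\ge0$ on $I_{00}$ [1, Theorem 5.3]. The modified ACQ holds if the constraint functions are affine, or if the new system satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) [1, Theorems 5.4 and 5.6].

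Much of the later theory rests on a tailored Guignard condition, MPVC-GCQ. Under it, Hoheisel and Kanzow [8] proved M-stationarity of local minima, Benko and Gfrerer [3] proved $\mathcal Q_M$-stationarity, and Harder [6] obtained conditions between strong and M-stationarity. Sufficient conditions for MPVC-GCQ are studied in [9], and in [12] for blocks of constraints. It also follows from metric subregularity (MSCQ), which in turn follows from MPVC-GMFCQ, MPVC-CPLD and (directional) quasinormality [2, 10].

We impose regularity on smaller systems. A *half-system* keeps either $H_i\ge0$ or $G_i\le0$ for each $i\in I_{00}$ and discards the other inequality. Its solutions are in general infeasible for (1). Nevertheless, we prove the following.

* If every half-system has a local error bound, then the modified ACQ holds, and a local minimum has multipliers with
$$\eta_i^H\ge0,\qquad \eta_i^G\ge0,\qquad \eta_i^H\eta_i^G=0\qquad(i\in I_{00}).\tag{2}$$
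This weakens the assumptions of [1, Theorems 5.4 and 5.6] and strengthens the resulting optimality condition.
* Our main result, Theorem 4.4, needs only a directional form of this assumption. The form used for the modified ACQ is also strictly weaker than MSCQ. The form used for (2) is also strictly weaker than MPVC-GCQ.
* If the modified linearized cone is not $\{0\}$, then MFCQ for all half-systems is equivalent to stability of the modified ACQ under small changes of the gradients (Theorem 5.1).

Section 2 sets up the half-systems, and Section 3 gives an example in which the earlier conditions just listed fail. Section 4 contains the main theorem and Section 5 the stability result. Section 6 treats the standard Abadie condition, and Section 7 concludes with a comparison to earlier work.

## 2 Half-Systems

Let $x^*$ be feasible for (1). As in [1], $I_g$ is the set of indices with $g_i(x^*)=0$, and the subscripts in $I_{+0},I_{0+},I_{00},I_{0-}$ give the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. We collect the active constraints outside $I_{00}$ in a mapping $c$:

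* the components $c_\nu$, $\nu\in\mathcal I$, are $g_i\ (i\in I_g)$, $G_i\ (i\in I_{+0})$ and $-H_i\ (i\in I_{0-})$;
* the components $c_\nu$, $\nu\in\mathcal E$, are all $h_j$ and $H_i\ (i\in I_{0+})$.

By continuity, a point near $x^*$ is feasible if and only if

$$c_{\mathcal I}(x)\le0,\quad c_{\mathcal E}(x)=0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\quad(i\in I_{00}).\tag{3}$$

Since our questions are local, we work with the solution set $X$ of (3). Its tangent cone $\mathcal T$ at $x^*$ consists of all limits of $(x^k-x^*)/t_k$ with $x^k\in X$ and $t_k\downarrow0$. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $a_+:=\max\{a,0\}$.

From now on, $H$ and $G$ have only the components $i\in I_{00}$. Put

$$F:=(c,-H,G):\mathbb R^n\to\mathbb R^N,\qquad A:=F'(x^*),$$
$$D:=\{w\in\mathbb R^N\mid w_\nu=0\ (\nu\in\mathcal E),\ w_\nu\le0\ (\nu\notin\mathcal E)\},\qquad r(x):=\operatorname{dist}(F(x),D).$$

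We disregard the trivial case $N=0$. Note that $F(x^*)=0$. The modified linearized cone of [1] is $\mathcal L^{\rm MOD}=\{d\mid Ad\in D\}$, and the modified ACQ is the inclusion $\mathcal L^{\rm MOD}\subseteq\mathcal T$.

For $Q\subseteq I_{00}$, the *half-system* $S_Q$ and the *branch* $X_Q$ are

$$
\begin{aligned}
S_Q&:=\{x\mid c_{\mathcal I}(x)\le0,\ c_{\mathcal E}(x)=0,\ G_i(x)\le0\ (i\in Q),\ H_i(x)\ge0\ (i\notin Q)\},\\
X_Q&:=\{x\mid c_{\mathcal I}(x)\le0,\ c_{\mathcal E}(x)=0,\ G_i(x)\le0\le H_i(x)\ (i\in Q),\ H_i(x)=0\ (i\notin Q)\}.
\end{aligned}
$$

We use the same symbol for a system and its solution set. The *residuals* $s_Q(x)$ and $r_Q(x)$ are the norms of the vectors of constraint violations of $S_Q$ and $X_Q$, respectively. Then $X=\bigcup_QX_Q$, $s_Q\le r_Q$ and $s_Q\le r$.

Let $\mathcal L_Q$ be the linearized cone of $S_Q$ at $x^*$. Then $\mathcal L^{\rm MOD}=\bigcap_Q\mathcal L_Q$, and $\mathcal L:=\mathcal L_\emptyset$ is the standard linearized cone of (1) [1, Lemma 3.5]. The union of the linearized cones of the branches is

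$$\mathcal L^{\rm VC}=\{d\in\mathcal L\mid(\nabla H_i(x^*)^Td)(\nabla G_i(x^*)^Td)\le0\ \ (i\in I_{00})\}\supseteq\mathcal T .$$

MPVC-GCQ says that $\mathcal T$ and $\mathcal L^{\rm VC}$ have the same polar cone. MSCQ says that $\operatorname{dist}(x,X)\le\kappa\min_Qr_Q(x)$ near $x^*$ for some $\kappa$.

The system $S_Q$ has a *local error bound* if $\operatorname{dist}(x,S_Q)\le\kappa s_Q(x)$ near $x^*$ for some $\kappa$, and likewise for $X_Q$ with $r_Q$. Affine systems have this property [7], and so do systems satisfying MFCQ [13].

Multipliers are written $\eta=(\lambda,\eta^H,\eta^G)\in\mathbb R^N$. The multiplier cone of $S_Q$ is

$$\Lambda_Q:=\{\eta\mid\lambda_{\mathcal I}\ge0,\ \eta^H\ge0,\ \eta^G\ge0,\ \eta^H_i=0\ (i\in Q),\ \eta_i^G=0\ (i\notin Q)\},$$

and we set $\Lambda:=\bigcup_Q\Lambda_Q$. The modified KKT conditions, strengthened by (2), read

$$\nabla f(x^*)+A^T\eta=0\quad\text{for some }\eta\in\Lambda.\tag{4}$$

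The Cauchy–Schwarz inequality gives

$$\eta^TF(x)\le\|\eta\|\,s_Q(x)\qquad(\eta\in\Lambda_Q,\ x\in\mathbb R^n).\tag{5}$$

Our assumptions will exclude certain directions of the following kind.

**Definition 2.1** *A vector $d\ne0$ is a* singular direction *if there are $Q\subseteq I_{00}$, $t_k\downarrow0$ and $y^k\notin X\cup S_Q$ such that*

$$\frac{y^k-x^*}{t_k}\to d\qquad\text{and}\qquad\frac{r_Q(y^k)}{\operatorname{dist}(y^k,X\cup S_Q)}\to0 .$$

Along such a sequence, the error bounds for $X$ and for $S_Q$ fail simultaneously.

**Lemma 2.2** *(a) Every singular direction belongs to $\mathcal L^{\rm VC}$.*

*(b) There is no singular direction if, for each $Q$, at least one of $S_Q$ and $X_Q$ has a local error bound. The same is true under MSCQ.*

**Proof.** (a) Since $x^*\in X$, we have $r_Q(y^k)=o(t_k)$. Hence $d$ lies in the linearized cone of $X_Q$.

(b) Since $s_Q\le r_Q$ and $X_Q\subseteq X$, each assumption gives $\operatorname{dist}(y,X\cup S_Q)\le\kappa r_Q(y)$ for all $Q$ and all $y$ near $x^*$. $\square$

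The assumption of [1, Theorem 5.6] is MFCQ for the system $F(x)\in D$. Every half-system arises from that system by deleting inequalities and therefore inherits MFCQ. Thus there are no singular directions in the situations of [1, Theorems 5.4, 5.6 and 5.7].

## 3 Violation of Earlier Constraint Qualifications

All half-systems can be regular even though no branch is.

**Example 3.1** Let $n=3$, $m=p=0$, $x^*=0$, $f(x)=x_2-x_1+x_3^2$, and

$$
\begin{aligned}
H_1(x)&=x_1+x_2^3,&\qquad G_1(x)&=x_1+x_2+x_3^2,\\
H_2(x)&=x_1-x_2^3,& G_2(x)&=x_1-x_2+x_3^2 .
\end{aligned}
$$

Feasible points satisfy $x_1\ge|x_2|^3$. If in addition $(x_1,x_2)\ne0$, then $H_1,G_1>0$ when $x_2\ge0$, and $H_2,G_2>0$ when $x_2\le0$. Hence $X$ is the $x_3$-axis, and $x^*$ is the unique minimum.

The branch $X_\emptyset$ is this axis, but its linearized cone is the plane $d_1=0$. The other three branches equal $\{0\}$, while their linearized cones contain the axis. So every branch violates the Guignard condition. In particular, the assumption of [1, Theorem 5.6] fails.

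The vector $d=(0,-1,0)^T\in\mathcal L^{\rm VC}$ satisfies $\nabla f(x^*)^Td<0$. Thus MPVC-GCQ fails, and with it MSCQ and the standard Guignard condition.

However, all four half-systems satisfy MFCQ. For $Q=\emptyset,\{1\},\{2\},\{1,2\}$, strictly feasible directions are, respectively,

$$(1,0,0)^T,\qquad(1,-2,0)^T,\qquad(1,2,0)^T,\qquad(-1,0,0)^T .$$

So there is no singular direction. In agreement with Theorem 4.4 below, $\mathcal L^{\rm MOD}=\mathcal T$, and (4) holds with $\eta^H=0$ and $\eta^G=(0,1)$.

Now add two variables and the equations $x_4=0$, $x_4x_5=0$. The failures above persist. Moreover, no half-system satisfies MFCQ, quasinormality or the constant rank condition any longer. Each still has a local error bound, so Theorem 4.4 still applies. $\diamond$

## 4 The Modified Abadie Constraint Qualification

We begin with a vector of constraint violations in which $G_i$ is switched on or off by the sign of $H_i$. For $y\in\mathbb R^n$ and $\theta\in[0,1]^{I_{00}}$, define $\eta(y,\theta)=(\lambda,\eta^H,\eta^G)$ by

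$$\lambda_{\mathcal I}=c_{\mathcal I}(y)_+,\qquad\lambda_{\mathcal E}=c_{\mathcal E}(y),\qquad\eta_i^H=(-H_i(y))_+,\qquad\eta_i^G=\theta_i\,G_i(y)_+ .$$

Let $E(y)$ be the set of all $\eta(y,\theta)$ for which

$$\theta_i=1\ \text{ if }H_i(y)>0,\qquad\theta_i=0\ \text{ if }H_i(y)<0.\tag{6}$$

If $\eta_i^H>0$, then (6) gives $\eta^G_i=0$. If $H_i(y)>0$, it gives $\eta_i^G=G_i(y)_+$. Hence every $\eta\in E(y)$ satisfies

$$\eta\in\Lambda,\qquad\eta_\nu F_\nu(y)\ge\eta_\nu^2\ \text{ for all }\nu,\qquad\eta=0\ \Rightarrow\ y\in X.\tag{7}$$

**Lemma 4.1** *Let a point $x_Q\in\mathbb R^n$ be given for each $Q\subseteq I_{00}$, and let $K$ be the convex hull of these points. Let $R>0$ and $C:=K+R\mathbb B$, and suppose that $\|F'(z)-A\|\le\varepsilon$ on $C$. Then there are $y\in C$ and $\eta\in E(y)$ with*

$$R\,\|A^T\eta\|+\eta^TF(y)\le\|\eta\|\Big(\max_Qs_Q(x_Q)+\varepsilon(\operatorname{diam}K+R)\Big).\tag{8}$$

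**Proof.** Let $\Pi$ denote Euclidean projection. The mapping

$$(y,\theta)\mapsto\Big(\Pi_C\big(y-A^T\eta(y,\theta)\big),\ \Pi_{[0,1]^{I_{00}}}\big(\theta+H(y)\big)\Big)$$

is continuous on the compact convex set $C\times[0,1]^{I_{00}}$. By Brouwer's theorem, it has a fixed point $(y,\theta)$. The second component of the fixed point equation gives (6), so $\eta:=\eta(y,\theta)\in E(y)$. The first gives $\eta^TA(z-y)\ge0$ for all $z\in C$.

Choose $Q$ with $\eta\in\Lambda_Q$. Letting $z$ range over $x_Q+R\mathbb B$, we obtain

$$\eta^TA(y-x_Q)\le-R\|A^T\eta\| .$$

Since $C$ is convex, $F(y)=F(x_Q)+A(y-x_Q)+e$ with

$$\|e\|\le\varepsilon\|y-x_Q\|\le\varepsilon(\operatorname{diam}K+R).$$

Taking the inner product with $\eta$ and applying (5) at $x_Q$ proves (8). $\square$

By (7), both terms on the left of (8) are nonnegative. The proof did not use $F(x^*)=0$, so the lemma also applies to $F+v$ for any constant $v\in\mathbb R^N$.

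The weights $\theta_i$ may be arbitrarily small, so $\eta$ need not be the violation vector of any half-system. The next lemma deals with this by selecting the half-system from the limit of the normalized vectors.

**Lemma 4.2** *Let $y^k\to x^*$, $0\ne\eta^k\in E(y^k)$ and $u^k:=\eta^k/\|\eta^k\|$. Suppose that $A^Tu^k\to0$. Then there is a set $Q\subseteq I_{00}$ such that, along a subsequence, $y^k\notin S_Q$ and*

$$r_Q(y^k)=O\big((u^k)^TF(y^k)\big),\qquad r_Q(y^k)=o\big(\operatorname{dist}(y^k,S_Q)\big).$$

**Proof.** Passing to a subsequence, we may assume that

* $u^k\to u$, where $u\in\Lambda$, $\|u\|=1$ and $A^Tu=0$;
* $u^k_\nu/u_\nu\ge\frac12$ for all $k$ and all $\nu$ with $u_\nu\ne0$;
* the set $P:=\{i\in I_{00}\mid H_i(y^k)>0\}$ does not depend on $k$.

Put $Q:=P\cup\{i\mid u_i^G>0\}$. If $u_i^G>0$, then $(\eta^k)^G_i>0$, and (6) gives $H_i(y^k)\ge0$. Therefore

$$H_i(y^k)\ge0\quad(i\in Q),\qquad H_i(y^k)\le0\quad(i\notin Q).\tag{9}$$

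It follows that $u_i^H=0$ for $i\in Q$, and so $u\in\Lambda_Q$.

Let $\alpha_k:=u^TF(y^k)$. Whenever $u_\nu\neq0$, (7) yields

$$0<u_\nu\eta^k_\nu\le u_\nu F_\nu(y^k)\le2u^k_\nu F_\nu(y^k).$$

For the remaining $\nu$, we have $u^k_\nu F_\nu(y^k)\ge0$. Summing, and using $u^Tu^k\ge\frac12$, we get

$$0<\tfrac12\|\eta^k\|\le\alpha_k\le2(u^k)^TF(y^k).\tag{10}$$

All terms of the sum $\alpha_k$ are nonnegative, so also $0<G_i(y^k)\le\alpha_k/u_i^G$ for $i\in Q\setminus P$.

Now consider the constraints of $X_Q$ at $y^k$. By (9), the inequalities $H_i\ge0$ for $i\in Q$ hold. By (6) and (9), the violations of the constraints on $c$, of $H_i=0$ for $i\notin Q$, and of $G_i\le0$ for $i\in P$ are absolute values of distinct components of $\eta^k$. Only the constraints $G_i\le0$ for $i\in Q\setminus P$ remain. Hence

$$r_Q(y^k)\le\|\eta^k\|+\sum_{i\in Q\setminus P}G_i(y^k)\le\Big(2+\sum_{i\in Q\setminus P}\frac1{u_i^G}\Big)\alpha_k.\tag{11}$$

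Together with (10), this is the first estimate.

By (5), $u^TF\le0$ on $S_Q$, so $y^k\notin S_Q$. Let $z^k$ be a point of $S_Q$ nearest to $y^k$. Then $z^k\to x^*$, because $x^*\in S_Q$. The gradient of $u^TF$ is continuous and vanishes at $x^*$. The mean value theorem therefore gives

$$\alpha_k\le u^T\big(F(y^k)-F(z^k)\big)=o(\|y^k-z^k\|).$$

Together with (11), this is the second estimate. $\square$

**Lemma 4.3** *Let $x_Q^k\to x^*$ for each $Q\subseteq I_{00}$. Put $K_k:=\operatorname{conv}\{x^k_Q\mid Q\subseteq I_{00}\}$ and $\delta_k:=\min_{z\in K_k}\operatorname{dist}(z,X)$. Suppose that*

$$\delta_k>0,\qquad\operatorname{diam}K_k=O(\delta_k),\qquad\max_Qs_Q(x_Q^k)=o(\delta_k).$$

*Then there are a set $Q$ and, along a subsequence, points $y^k\notin X\cup S_Q$ with*

$$\operatorname{dist}(y^k,K_k)=o(\delta_k),\qquad r_Q(y^k)=o\big(\operatorname{dist}(y^k,X\cup S_Q)\big).$$

**Proof.** Since $x^*\in X$, we have $\delta_k\to0$. Hence the maximum $\varepsilon_k$ of $\|F'(z)-A\|$ over $K_k+\delta_k\mathbb B$ tends to zero. We can therefore choose positive numbers $\beta_k\to0$ with

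$$\max_Qs_Q(x_Q^k)+\varepsilon_k(\operatorname{diam}K_k+\delta_k)\le\beta_k^2\delta_k .$$

Let $k$ be so large that $\beta_k\le\frac12$. Lemma 4.1 with $R=\beta_k\delta_k$ gives $y^k$ and $\eta^k\in E(y^k)$, where

$$\operatorname{dist}(y^k,K_k)\le\beta_k\delta_k,\qquad\operatorname{dist}(y^k,X)\ge\delta_k/2 .$$

In particular, $y^k\to x^*$, and $\eta^k\ne0$ by (7). With $u^k:=\eta^k/\|\eta^k\|$, inequality (8) implies

$$\|A^Tu^k\|\le\beta_k,\qquad(u^k)^TF(y^k)\le\beta_k^2\delta_k=o\big(\operatorname{dist}(y^k,X)\big).$$

By Lemma 4.2, there are a set $Q$ and a subsequence along which $y^k\notin S_Q$ and $r_Q(y^k)$ is both $o(\operatorname{dist}(y^k,X))$ and $o(\operatorname{dist}(y^k,S_Q))$. $\square$

We can now prove the main theorem. Its first part needs no constraint qualification.

**Theorem 4.4** *Let $x^*$ be feasible for (1).*

*(a) Choose any $d_Q\in\mathcal L_Q$ for each $Q\subseteq I_{00}$. Then the convex hull of these vectors contains an element of $\mathcal T$ or a singular direction.*

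*(b) If $\mathcal L^{\rm MOD}$ contains no singular direction, then the modified ACQ holds. Moreover, there is a $\kappa>0$ with $\operatorname{dist}(x,X)\le\kappa\,r(x)$ for all $x$ near $x^*$.*

*(c) If $x^*$ is a local minimum and $\nabla f(x^*)^Td\ge0$ for every singular direction $d$, then (4) holds.*

*The assumptions on singular directions in (b) and (c) are satisfied, in particular, if every half-system has a local error bound.*

**Proof.** (a) Let $K$ be the convex hull, and suppose that $K\cap\mathcal T=\emptyset$. Then $0\notin K$. Take $t_k\downarrow0$ and $x_Q^k:=x^*+t_kd_Q$. In the notation of Lemma 4.3, $K_k=x^*+t_kK$.

We have $\liminf\delta_k/t_k>0$. Otherwise, along a subsequence, there would be $x^k\in X$ and $d^k\in K$ with $x^k=x^*+t_kd^k+o(t_k)$, and a cluster point of $\{d^k\}$ would lie in $K\cap\mathcal T$. Also, $\delta_k$ and $\operatorname{diam}K_k$ are $O(t_k)$, and $s_Q(x_Q^k)=o(t_k)$ because $d_Q\in\mathcal L_Q$.

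Thus Lemma 4.3 applies for large $k$. Its points satisfy $\operatorname{dist}((y^k-x^*)/t_k,K)\to0$. A subsequence of these quotients converges to some $d\in K$, and $d$ is singular by Definition 2.1.

(b) For $d\in\mathcal L^{\rm MOD}$, apply (a) with $d_Q=d$ for all $Q$. This gives $d\in\mathcal T$.

Suppose the estimate fails. Then there are $x^k\to x^*$ with $\delta_k:=\operatorname{dist}(x^k,X)>k\,r(x^k)$. Put $t_k:=\|x^k-x^*\|\ge\delta_k$. We may assume that $t_k\downarrow0$ and $(x^k-x^*)/t_k\to d$. Since $r(x^k)=o(t_k)$, the unit vector $d$ lies in $\mathcal L^{\rm MOD}$. As $s_Q\le r$, Lemma 4.3 applies with $x^k_Q=x^k$ for all $Q$. Its points satisfy $y^k=x^k+o(t_k)$, so $d$ is singular, a contradiction.

(c) If (4) fails, then $-\nabla f(x^*)\notin A^T\Lambda_Q$ for every $Q$. By Farkas' lemma, there are $d_Q\in\mathcal L_Q$ with $\nabla f(x^*)^Td_Q<0$. This strict inequality then holds on their convex hull. By local minimality the hull does not meet $\mathcal T$, and by assumption it contains no singular direction. This contradicts (a).

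The last assertion follows from Lemma 2.2(b). $\square$

When all half-systems have error bounds, we obtain a sharper distance estimate.

**Theorem 4.5** *Suppose that every half-system has a local error bound at the feasible point $x^*$. Then, for each $\gamma>0$, there is a neighborhood of $x^*$ on which*

$$\operatorname{dist}(x,X)\le(1+\gamma)\max_Q\operatorname{dist}(x,S_Q).$$

**Proof.** There is an $a>0$ such that $\|A^T\eta\|\ge a\|\eta\|$ for all $y$ near $x^*$ and all $\eta\in E(y)$. Otherwise, Lemma 4.2 would give a set $Q$ and points $y^k\to x^*$ outside $S_Q$ with $s_Q(y^k)\le r_Q(y^k)=o(\operatorname{dist}(y^k,S_Q))$, contrary to the error bound.

Let $\rho:=\max_Q\operatorname{dist}(x,S_Q)\le\|x-x^*\|$. If $\rho=0$, then $x\in\bigcap_QS_Q\subseteq X$. Otherwise, apply Lemma 4.1 with $R=\gamma\rho$ and with $x_Q\in S_Q$ nearest to $x$. Here $K\subseteq x+\rho\mathbb B$. For $x$ near $x^*$, we obtain $y$ and $\eta\in E(y)$ with

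$$\|y-x\|\le(1+\gamma)\rho,\qquad a\gamma\rho\|\eta\|\le\varepsilon(2+\gamma)\rho\|\eta\| .$$

We can let $\varepsilon\to0$ as $x\to x^*$. For $x$ close enough to $x^*$, this forces $\eta=0$, so $y\in X$. $\square$

The error bounds cannot be replaced by the Abadie condition for each half-system.

**Example 4.6** Let $n=2$, $f(x)=x_1$, $g_1(x)=x_1^4-x_2^2$ and $H_1(x)=G_1(x)=x_2$. The only feasible point is $x^*=0$. The two half-systems describe the sets $\{x_2\ge x_1^2\}$ and $\{x_2\le-x_1^2\}$, and both satisfy the Abadie condition at $x^*$. But $\mathcal L^{\rm MOD}$ is the $x_1$-axis, so the modified ACQ fails. No multipliers exist either, because all constraint gradients at $x^*$ have first component zero. $\diamond$

Such an example is impossible for convex data. This gives a second extension of [1, Theorem 5.4].

**Theorem 4.7** *Suppose that all components of $F$ are convex, that $c_{\mathcal E}$ is affine, and that every half-system satisfies the Abadie condition at the feasible point $x^*$. Then every convex hull in Theorem 4.4(a) meets $\mathcal T$. Consequently, the modified ACQ holds, and (4) holds if $x^*$ is a local minimum.*

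**Proof.** We first show that the convex hull of arbitrary points $x_Q\in S_Q$ meets $X$. For $\theta\in[0,1]^{I_{00}}$, form the convex combination

$$x(\theta):=\sum_Q\Big(\prod_{i\in Q}\theta_i\prod_{i\notin Q}(1-\theta_i)\Big)x_Q .$$

It satisfies the constraints on $c$. By Brouwer's theorem, $\theta\mapsto\Pi_{[0,1]^{I_{00}}}(\theta+H(x(\theta)))$ has a fixed point $\theta$. Then (6) holds at $y:=x(\theta)$.

If $H_i(y)<0$, then $\theta_i=0$. So only points $x_Q$ with $i\notin Q$ carry weight, and concavity gives $H_i(y)\ge0$, a contradiction. If $H_i(y)>0$, then $\theta_i=1$. So only points with $i\in Q$ carry weight, and convexity gives $G_i(y)\le0$. Thus $y\in X$.

Now let $d_Q\in\mathcal L_Q$. Since $S_Q$ is convex and satisfies the Abadie condition, it contains points $x^*+td_Q+o(t)$ for all small $t>0$. Choose $y(t)\in X$ in the convex hull of these points. Any cluster point of $(y(t)-x^*)/t$ as $t\downarrow0$ lies in $\mathcal T\cap\operatorname{conv}\{d_Q\}$. The two consequences follow as in the proof of Theorem 4.4. $\square$

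## 5 Stability of the Modified Abadie Constraint Qualification

We now determine how far the gradient condition of [1, Theorem 5.6] can be weakened if the conclusion is to survive small changes of the data. Put

$$\sigma:=\min\{\|A^T\eta\|\mid\eta\in\Lambda,\ \|\eta\|=1\}.$$

By the dual form of MFCQ, $\sigma>0$ if and only if every half-system satisfies MFCQ at $x^*$. For $v\in\mathbb R^N$, let $X(v)$ be the solution set of (3) with $F$ replaced by $F+v$, and put $r(x,v):=\operatorname{dist}(F(x)+v,D)$.

**Theorem 5.1** *Let $x^*$ be feasible for (1), and consider the following statements.*

*(i) Every half-system satisfies MFCQ at $x^*$.*

*(ii) There are $\kappa,\delta>0$ such that $\operatorname{dist}(x,X(v))\le\kappa\,r(x,v)$ whenever $\|x-x^*\|\le\delta$ and $\|v\|\le\delta$.*

*(iii) There is a $\delta>0$ such that the modified ACQ holds at $x^*$ for every system (3) with $C^1$ data $\tilde F$ satisfying $\tilde F(x^*)=0$ and $\|\tilde F'(x^*)-A\|<\delta$.*

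*Then (i) and (ii) are equivalent and imply (iii). When they hold, the infimum of the constants $\kappa$ in (ii) is $1/\sigma$. If $\mathcal L^{\rm MOD}\ne\{0\}$, all three statements are equivalent.*

**Proof.** (i) $\Rightarrow$ (ii). Let $\kappa>1/\sigma$ and $\varepsilon:=\sigma-1/\kappa$. Choose $\delta_0>0$ with $\|F'(z)-A\|\le\varepsilon$ on $x^*+2\delta_0\mathbb B$. Then choose $\delta\in(0,\delta_0]$ so that $\kappa r(x,v)<\delta_0$ for all $x,v$ as in (ii).

Let $\kappa r(x,v)<R\le\delta_0$. Apply Lemma 4.1 to $F+v$, with $x_Q=x$ for all $Q$. We obtain $y\in x+R\mathbb B$ and an associated $\eta\in\Lambda$ with

$$\sigma R\|\eta\|\le\|\eta\|\big(r(x,v)+\varepsilon R\big).$$

Since $(\sigma-\varepsilon)R=R/\kappa>r(x,v)$, we get $\eta=0$, and hence $y\in X(v)$. Letting $R\downarrow\kappa r(x,v)$ proves (ii).

(i) $\Rightarrow$ (iii). Take $\delta=\sigma$. Then $\tilde F'(x^*)^T\eta\ne0$ for all nonzero $\eta\in\Lambda$. So all half-systems of $\tilde F$ satisfy MFCQ, and Theorem 4.4 applies.

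For the converse implications, let $w_Q\in\mathbb R^N$ have the entry $-1$ at the positions of $-H_i$, $i\in Q$, and zeros elsewhere. Then $w_Q\in D$, and $\eta^Tw_Q=0$ for all $\eta\in\Lambda_Q$.

(ii) $\Rightarrow$ (i). Let $\eta\in\Lambda_Q$ with $\|\eta\|=1$. Fix $\tau>0$ with $\tau\|w_Q\|<\delta$, and put $v:=\tau w_Q+t\eta$ for small $t>0$. Then $r(x^*,v)\le t$, so there is a $y\in X(v)$ with $\|y-x^*\|\le\kappa t$.

For $i\in Q$, the perturbed value of $H_i$ at $y$ is $H_i(y)+\tau$, which is positive for small $t$. The perturbed value of $G_i$ is therefore nonpositive, and $y$ solves the perturbed half-system with index $Q$. By (5),

$$0\ge\eta^T(F(y)+v)=t+\eta^TA(y-x^*)+o(t)\ge t\big(1-\kappa\|A^T\eta\|\big)+o(t).$$

Thus $\sigma\ge1/\kappa$. This proves (i) and, with the first part of the proof, the formula for the infimum.

(iii) $\Rightarrow$ (i), assuming $\mathcal L^{\rm MOD}\ne\{0\}$. Take $d\in\mathcal L^{\rm MOD}$ with $\|d\|=1$. Suppose that (i) fails, so that $A^T\eta=0$ for some $Q$ and some unit vector $\eta\in\Lambda_Q$. For $\tau>0$, define

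$$\tilde F(x):=(A+\tau w_Qd^T)(x-x^*)+\|x-x^*\|^2\eta .$$

For small $\tau$, this mapping is admissible in (iii). Since $\tilde F'(x^*)d=Ad+\tau w_Q\in D$, there are feasible points $x^k=x^*+t_kd+o(t_k)$ of the perturbed system.

For $i\in Q$, we have $\nabla\tilde H_i(x^*)^Td\ge\tau$. Hence $\tilde H_i(x^k)>0$, and so $\tilde G_i(x^k)\le0$, for large $k$. Now (5) gives

$$0\ge\eta^T\tilde F(x^k)=\|x^k-x^*\|^2>0,$$

a contradiction. $\square$

In the remaining case $\mathcal L^{\rm MOD}=\{0\}$, statement (iii) always holds: by compactness of the unit sphere, the cone stays trivial under small changes of $A$.

## 6 Standard Abadie Constraint Qualification

In [1, Theorem 4.4], the standard Abadie condition $\mathcal T=\mathcal L$ is obtained when $I_{00}=\emptyset$ and the only half-system satisfies MFCQ. We can replace the requirement $I_{00}=\emptyset$ by a condition that is also necessary. Put

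$$I^*:=\{i\in I_{00}\mid\nabla G_i(x^*)^Td>0\text{ for some }d\in\mathcal L\}.$$

**Corollary 6.1** *Let $x^*$ be feasible for (1). If $\mathcal T=\mathcal L$, then*

$$\nabla H_i(x^*)^Td=0\qquad(i\in I^*,\ d\in\mathcal L).\tag{12}$$

*Conversely, assume (12), and replace each pair $i\in I^*$ in (3) by the equation $H_i(x)=0$. If every half-system of the resulting system has a local error bound at $x^*$, then $\mathcal T=\mathcal L$.*

**Proof.** If (12) fails, there are $i\in I^*$ and $d,d'\in\mathcal L$ with $\nabla G_i(x^*)^Td>0$ and $\nabla H_i(x^*)^Td'>0$. For small $\tau>0$, both derivatives are positive in the direction $d+\tau d'\in\mathcal L$. This direction is not in $\mathcal L^{\rm VC}$, and hence not in $\mathcal T$.

Under (12), the modified linearized cone of the new system is $\mathcal L$. The solution set of that system is contained in $X$. Theorem 4.4(b) therefore gives $\mathcal L\subseteq\mathcal T$, and the reverse inclusion always holds. $\square$

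## 7 Comparison with Earlier Work and Final Remarks

At a local minimum, MPVC-GCQ gives $\nabla f(x^*)^Td\ge0$ on all of $\mathcal L^{\rm VC}$. By Lemma 2.2(a), it implies the assumption of Theorem 4.4(c). We claim no novelty for this special case, since multiplier conditions of this kind under MPVC-GCQ are due to Harder [6]. Example 3.1 shows that our assumption is strictly weaker.

The modified ACQ alone does not give (2). For $g_1=x_2^3$, $H_1=x_1$, $G_1=x_2$ and $f=x_1-x_2$, it holds at the minimum $x^*=0$, but every multiplier has $\eta_1^H=\eta_1^G=1$. The stronger conclusion is therefore not available under the bare hypothesis of [1, Theorem 5.3].

Condition (i) of Theorem 5.1 excludes nonzero solutions of $A^T\eta=0$ in $\Lambda$. The assumption of [1, Theorem 5.6] excludes them in a larger cone, where $\eta_i^H$ and $\eta_i^G$ may both be positive. MPVC-GMFCQ [10] excludes them in another larger cone, where $\eta_i^H$ may be negative if $\eta_i^G=0$. The cone $\Lambda$ is the intersection of these two. In Example 3.1, both older conditions fail while (i) holds.

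Several of our tools have predecessors. Harder [6] combines branch multipliers by a topological argument on a cube, and the interpolation in Theorem 4.7 is a primal counterpart of that idea. The sign property in (7) is familiar from penalty proofs of enhanced Fritz John conditions [4, 10]. The nearest-point comparison at the end of Lemma 4.2 is in the spirit of the error bound theory for lower-$C^1$ functions [11]. Localizing regularity to directions follows Gfrerer [5], and Theorem 5.1(ii) is modelled on Robinson's stability theorem [13]. The new step is the transfer of regularity from the half-systems to the feasible set.

Two limitations remain. Necessity in Theorem 5.1 concerns the stable form of the modified ACQ; for one fixed program, our conditions for it are only sufficient. Also, a direct check involves $2^{|I_{00}|}$ half-systems, whereas [1, Theorem 5.6] involves a single system.
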